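# The Strong Generative Capacity of Lambek Grammars: Characterization, Decidability and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of proofs are generated by Lambek grammars. A set of normal proof trees is the set of long normal proof trees of some grammar if and only if it is definable in monadic second-order logic and the principal types of its words have bounded size. We then show that inclusion and equivalence of the structure languages of Lambek grammars are decidable, which answers a question left open by Bonato. Both problems are EXPTIME-complete, and even emptiness is EXPTIME-hard for rigid grammars. Finally, we study learning from sentences paired with λ-terms. A class that contains the rigid grammars and generates every context-free language without the empty word is learnable from positive examples, with polynomial update time and linearly many errors. Arbitrary Lambek grammars are learnable from queries, given a bound on the size of their types.

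**Keywords:** Lambek calculus, strong generative capacity, formal learning theory, proof nets, nested words.

## 1 Introduction

> *I fail to see any great interest in syntax except as a preliminary to semantics.*
>
> Richard Montague [Mon70]

In Gold's model [Gol67], a learner has to find a grammar from an unending supply of correct examples. No such example can refute a guess that generates too much. The learner therefore needs to compare its hypotheses, and for the string languages of context-free grammars this comparison is undecidable. The usual remedy is to attach structure to the examples. Context-free derivation trees are recognized by tree automata [Tha67], and structural equivalence is decidable [McN67]. The learning algorithms of Sakakibara [Sak90, Sak92] and Kanazawa [Kan98] build on this theory.

In a Lambek grammar [Lam58] the structure of a sentence is a proof, and the λ-term of that proof tells how the meanings of the words are combined. These grammars generate only context-free string languages [Pen97]. Their proof trees, however, escape tree automata, because a subproof may depend on arbitrarily many hypotheses. We show that a finite-state theory is recovered when a proof is read along the sentence, as a word with nested links, and that this theory describes Lambek grammars exactly.

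Section 2 reviews earlier work and states our results. Section 3 fixes the definitions. Section 4 turns proofs into nested words, and Section 5 characterizes the sets of proofs that grammars generate. Section 6 settles the inclusion problem. Section 7 presents the learning algorithms.

## 2 What Is Known about Lambek Structures?

### 2.1 Results on Strong Generative Capacity

Tiede [Tie99, Tie01] proposed proof trees as structural descriptions. He showed that the normal proof trees of a Lambek grammar need not form a regular tree language, although they do in the non-associative calculus. Kanazawa and Salvati [KS13] proved that Lambek grammars with Montague semantics define the same string–meaning relations as cycle-free context-free grammars that do not generate the empty string. Their theorem permits arbitrary lexical λ-terms, and does not say which sets of proofs are generated.

### 2.2 Results on Learning

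Foret and Le Nir [FL02] showed that rigid Lambek grammars are not learnable from strings. Bonato [Bon06] learns them from proof trees, adapting the unification method of Buszkowski and Penn [BP90]. Bonato and Retoré [BR14] add the product and indicate an extension to $k$-valued grammars. Learning from semantic information has been studied by Tellier [Tel98] and Fulop [Ful05], among others.

The conclusion of [Bon06] asks whether $\mathrm{PL}(G_1)\subseteq \mathrm{PL}(G_2)$ is decidable, where $\mathrm{PL}(G)$ is the set of proof-tree structures of $G$. It also calls for learning from poorer, semantically motivated input.

### 2.3 Results on Proof Nets

The correctness criterion we use is a variant of those of Roorda [Roo91] and Lamarche [Lam94]. Our Lemma 4.2 corresponds to the condition on regions in Pentus's criterion (see [Pen10, KKMS17]). We prove both in the form we need. Summaries of segments of a net occur in the parsing algorithms of Fowler [Fow08] and Pentus [Pen10]. The nested types of Section 6 are related to those in Savateev's proof that product-free derivability is NP-complete [Sav12].

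### 2.4 Our Results

To our knowledge, the following are new.

1. **Characterization** (Theorem 5.3). The languages of long normal structures of Lambek grammars are exactly the sets of bounded width definable in monadic second-order logic (MSO). In particular they are closed under intersection and difference.
2. **Decidability** (Theorem 6.4). Inclusion and equivalence are EXPTIME-complete for arbitrary proof trees, for each of the usual normal forms, and for sentences paired with λ-terms. The lower bound holds for rigid grammars.
3. **Learning** (Theorems 7.5 and 7.6). There are polynomial algorithms that learn from sentences paired with λ-terms. One uses positive data and applies to a class containing the rigid grammars. The other uses queries and applies to all grammars with a given bound on the size of types.

## 3 Lambek Grammars

### 3.1 Proof-tree Structures

As in [Bon06], we use the associative product-free calculus with nonempty antecedents. Types are built from atoms by $/$ and $\backslash$, and $s$ is a distinguished atom. We write $|A|$ for the number of atom occurrences in $A$.

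A *grammar* $G$ over a finite vocabulary $\Sigma$ is a finite set of entries $a\mapsto A$. Its *size* $\|G\|$ is the sum of $|A|$ over its entries, and its *width* $m(G)$ is their maximum. It is *$k$-valued* if each word has at most $k$ entries, and *rigid* if it is 1-valued.

**Definition 3.1.** Consider ordered trees with leaves labelled by words or by ID, binary nodes labelled $/E$ or $\backslash E$, and unary nodes labelled $/I$ or $\backslash I$. Each node has a *frontier*.

- The frontier of a leaf is the leaf itself.
- The frontier of an elimination node is the concatenation of the frontiers of its children.
- The child of a $/I$ node must have a frontier of length at least two that ends in an ID leaf. The node *discharges* this leaf and removes it from the frontier. A $\backslash I$ node does the same at the left end.

Such a tree is a *structure* if its root is not an introduction and has only words in its frontier. The *functor* of a $/E$ node is its left child, and that of a $\backslash E$ node is its right child.

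A *typing* labels the nodes with types, subject to two conditions and their mirror images. If a $/E$ node has type $A$ and its right child has type $B$, its functor has type $A/B$. If the child of a $/I$ node has type $A$ and the discharged leaf has type $B$, the node has type $A/B$.

A *parse* in $G$ is a typing that gives $s$ to the root and a type from $G$ to each word. The set $\mathrm{PL}(G)$ consists of the structures that have a parse, and $\mathrm L(G)$ consists of their strings of words.

### 3.2 Normal Forms and Readings

A structure is *normal* if no introduction node is a functor. Its *link nodes* are the nodes that are neither introductions nor functors. A typing of a normal structure is *long* if all link nodes have atomic types. An *η-redex* is a subtree $/I(/E(U,\mathrm{ID}))$ or its mirror image. We use the standard fact that every derivable sequent has a long normal derivation, and also a normal derivation without η-redexes.

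**Definition 3.2.** The *reading* of a normal structure with words $a_1\cdots a_n$ is the pair $(a_1\cdots a_n,M)$. Here $M$ is the untyped λ-term, up to renaming of bound variables, in which eliminations become applications, introductions become abstractions, and the $i$-th word becomes the variable $x_i$.

A reading displays neither atoms nor directions of slashes. Besides $\mathrm{PL}(G)$, we consider four languages:

- $\mathrm{PL}_\beta(G)$, the normal structures in $\mathrm{PL}(G)$;
- $\mathrm{PL}_{\beta\eta}(G)$, those among them without η-redexes;
- $\mathrm{PL}_\ell(G)$, the normal structures with a long parse;
- $\mathrm R(G)$, the readings of the members of $\mathrm{PL}_\ell(G)$.

**Lemma 3.3.** *$\mathrm{PL}(G_1)\subseteq\mathrm{PL}(G_2)$ if and only if $\mathrm{PL}_\beta(G_1)\subseteq\mathrm{PL}_\beta(G_2)$.*

*Proof.* A β-step replaces $/E(/I(U),V)$ by $U$ with $V$ in place of the discharged leaf, or does the symmetric thing. The result is well formed, since $V$ has a nonempty frontier. The discharged leaf occurs exactly once, so a parse of either tree gives a parse of the other, the leaf receiving the type of $V$.

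Each step removes nodes, and in a typable tree every introduction in functor position permits a step. Hence each $T\in\mathrm{PL}(G_1)$ reduces to some $T'\in\mathrm{PL}_\beta(G_1)$, and $T'\in\mathrm{PL}(G_2)$ implies $T\in\mathrm{PL}(G_2)$. The other direction is immediate. ∎

## 4 Proofs as Nested Words

### 4.1 Proof Nets

A type $A$ consists of an atomic *head* $p$, left arguments $B_1,\dots,B_u$ and right arguments $B'_1,\dots,B'_v$. We number each list from the outermost connective inward. A long normal derivation of $\Gamma\vdash C$ has one of two forms.

- **(I)** $C$ is $C'/B$ or $B\backslash C'$, and the sequent comes from $\Gamma,B\vdash C'$ or $B,\Gamma\vdash C'$ respectively.
- **(E)** $C$ is the head of a type $A$ as above, $\Gamma=\Delta_u,\dots,\Delta_1,A,\Delta'_1,\dots,\Delta'_v$, and the sequent comes from the sequents $\Delta_i\vdash B_i$ and $\Delta'_j\vdash B'_j$.

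Atom occurrences will be called *ports*. We list the ports of $A/B$ in the order $A\,\overline B$, and those of $B\backslash A$ in the order $\overline B\,A$, where a bar reverses a list. The ports of $A_1,\dots,A_n\vdash C$ are listed as $A_1\cdots A_n\overline C$. In case (E) this gives

$$\Delta_u\cdots\Delta_1\ \ \overline{B_1}\cdots\overline{B_u}\ p\ \overline{B'_v}\cdots\overline{B'_1}\ \ \Delta'_1\cdots\Delta'_v\ \ C.\tag{1}$$

The antecedent types are *input components* of the sequent, and the succedent is an *output component*. The arguments of a component are components of the opposite kind. Each port is the head of exactly one component, and is called an input or an output accordingly. The head of a component *owns* the heads of its arguments. The head of the succedent is the *root*.

A *linking* is a perfect matching of inputs with outputs. A derivation has a linking, in which each step (E) links $p$ to $C$. Given a linking, let $\mathrm{up}(x)$ be the partner of $x$ if $x$ is an input, and the owner of $x$ if $x$ is an output other than the root. The *path* of $x$ is $x,\mathrm{up}(x),\mathrm{up}^2(x),\dots$

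**Proposition 4.1.** *Let $\Gamma\vdash C$ have a nonempty antecedent and use a single atom. Its long normal derivations correspond bijectively to the linkings such that:*

- **(N1)** *no two links cross;*
- **(N2)** *every path reaches the root;*
- **(N3)** *if an input has an owner, the owner lies on its path;*
- **(N4)** *no output component has all its ports linked among themselves.*

*Proof.* We use induction on the number of connectives. Note that (N1) depends only on the cyclic order of the ports.

Suppose $C$ is complex. Passing to the premise of (I) preserves the cyclic order and the function up. Condition (N3) for the head of $B$ follows from (N2). So does (N4) for either succedent, since a path from $\Gamma$ can enter the succedent only through a link. The conditions for the two sequents are therefore equivalent.

Suppose $C$ is atomic. If the premises of (E) satisfy the conditions, so does the conclusion, as one sees from (1). Conversely, take a linking that satisfies them, and let $x$ be the partner of the root. The root owns nothing, so by (N3) $x$ has no owner. Hence $x$ is the head of an antecedent type $A$.

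For each argument $B$ of $A$, let $D_B$ be the set of ports whose path contains the head of $B$. By (N2), these sets partition the ports other than $x$ and the root. Each is closed under links. By (N3) and the definition of up, every port that has an owner other than $x$ lies in the same set as its owner. So $D_B$ consists of the ports of $B$ and of a subsequence $\Gamma_B$ of the other antecedent types. By (N4), $\Gamma_B$ is nonempty.

Draw the ports on a circle and the links as chords. The argument $B$ and each type of $\Gamma_B$ occupy arcs, and these arcs together with the chords of $D_B$ form a connected figure. By (N1), the figures are disjoint from one another and from the chord joining $x$ to the root. Thus no two of them interleave on the circle, which forces the arrangement (1).

Each sequent $\Gamma_B\vdash B$ inherits the four conditions, so it has exactly one derivation with the induced linking. Since the linking determined $A$ and all the $\Gamma_B$, the same holds for $\Gamma\vdash C$. ∎

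A *gap* is the space between two cyclically consecutive ports. It is a *boundary* if it separates two types of the sequent. Any other gap belongs to a connective, namely the main connective of the smallest subtype containing both ports. A gap is *special* if it is a boundary, or if its connective attaches an argument to an output component.

The links divide the disc into *faces*. In the linear order, the *inner face* of a link contains the gaps under that link and under no shorter one. The remaining gaps, including the one before the first port, lie in the *outer face*.

**Lemma 4.2.** *In the linking of a long normal derivation, every face contains exactly one special gap.*

*Proof.* We use induction on the derivation. Step (I) changes neither the faces nor the special gaps.

For (E), consider the left half of (1); the right half is symmetric. In the premise $\Delta_i\vdash B_i$, let $F_i$ be the face of the boundary after $\Delta_i$, and $F'_i$ the face of the boundary before it. By induction these faces are distinct. In the conclusion:

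- $F_1$ keeps its special gap.
- For $i<u$, the faces $F'_i$ and $F_{i+1}$ merge. Their two special gaps are replaced by the boundary between $\Delta_{i+1}$ and $\Delta_i$ and a non-special gap of $A$.
- $F'_u$ extends to the new link. Its special gap is replaced by the boundary between $C$ and $\Delta_u$ and a non-special gap of $A$.

If $u=0$, there is a new face whose only gap is the boundary between $C$ and $p$. All other faces are unchanged. ∎

### 4.2 The Net of a Structure

The next lemma is essentially the principal parse construction of [Bon06].

**Lemma 4.3.** *Every assignment of types to the link nodes of a normal structure extends to exactly one typing.*

*Proof.* We prove this by induction for every subtree, assuming that the type of its root is also given when that root is a functor. The type of a leaf is then given. The type of an elimination node is given too. Its non-functor child is typed by induction, which determines the type of the functor, and induction applies to the functor. An introduction node is not a functor, and its type is determined by the typing of its child's subtree. ∎

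A *shape* is a type over a single atom $o$. A *net* consists of words $a_1,\dots,a_n$, shapes $S_1,\dots,S_n$, and a linking of $S_1,\dots,S_n\vdash o$ that satisfies (N1)–(N4). Give the type $o$ to every link node of a normal structure. By Lemma 4.3 and Proposition 4.1, this defines a bijection between normal structures and nets, under which link nodes correspond to links.

If each link receives an atom of its own instead, $S_i$ becomes the principal type of the $i$-th word. The *width* of the structure is $\max_i|S_i|$. By the uniqueness in Lemma 4.3, every typing is a substitution instance of this principal one. This gives the following test.

**Corollary 4.4.** *A normal structure belongs to $\mathrm{PL}(G)$ if and only if its ports can be replaced by types so that linked ports receive equal types, the root receives $s$, and each $S_i$ becomes a type of $a_i$ in $G$. It belongs to $\mathrm{PL}_\ell(G)$ if and only if this can be done with atoms. In either case its width is at most $m(G)$.*

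**Remark 4.5.** The tree and the net determine each other locally. Each node carries a subtype occurrence of one of the shapes, according to the following rules and their mirror images.

- The $i$-th word carries $S_i$.
- If a functor carries $X/Y$, its parent carries $X$, and its sibling, if it is an introduction, carries $Y$.
- If an introduction carries $X/Y$, its discharged leaf carries $Y$, and its child, if it is an introduction, carries $X$.

When the sibling or the child in these rules is not an introduction, the corresponding subtype is an output port, and the node carries the partner of that port. The nodes thus correspond bijectively to the subtype occurrences other than output ports.

In particular, an η-redex corresponds to a pair of two-port subtypes whose numerators are linked and whose denominators are linked. The directions of the two rules then agree, since a leaf cannot be both first and last in a frontier of length at least two.

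The *skeleton* of a type is obtained by replacing all atoms by $o$, and both $A/B$ and $B\backslash A$ by $B\to A$. Lemma 4.3, Remark 4.5 and conditions (N2)–(N4) make no use of directions. Hence:

**Corollary 4.6.** *A reading determines, and is determined by, its words, their skeletons and the linking. The normal structures with a given reading correspond to the ways of directing the arrows of the skeletons so that no links cross.*

We write $\mathrm{Sat}(G)$ for the set of normal structures whose reading lies in $\mathrm R(G)$.

### 4.3 Codes and Automata

The *code* of a normal structure has one letter for each port of its net, in order. The $j$-th port of a word $a$ with shape $S$ gives the letter $(a,S,j,b)$. Here $b$ is an opening bracket if the partner of the port comes later, and a closing bracket otherwise. The root gives a final closing letter $\dashv$. The letters of one word form a *block*, and $\dashv$ is a block by itself. By (N1), the links are exactly the pairs of matching brackets, so the code determines the structure.

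**Example 4.7.** Give *he*, *likes*, *him* the types $s/(np\backslash s)$, $(np\backslash s)/np$, $(s/np)\backslash s$. The two readings of *he likes him* have these brackets.

| term | he: $s\ s\ np$ | likes: $np\ s\ np$ | him: $np\ s\ s$ | root |
|---|---|---|---|---|
| $x_1(\lambda y.\,x_3(\lambda z.\,x_2zy))$ | `(((` | `)((` | `)))` | `)` |
| $x_3(\lambda z.\,x_1(\lambda y.\,x_2zy))$ | `(((` | `))(` | `))(` | `)` |

A *visibly pushdown automaton* (VPA) has finitely many states, some initial and some final. It pushes one stack symbol on each opening letter and pops one on each closing letter. We run it on balanced words only. Alur and Madhusudan [AM09] proved that VPA languages are closed under Boolean operations, that intersection and emptiness take polynomial time, and that VPAs accept exactly the languages definable in MSO with the order and the matching relation.

Call a set of normal structures *regular* if it has bounded width and its codes form a VPA language.

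We shall build automata by the following method. A *candidate* is a balanced word consisting of complete blocks followed by $\dashv$. Let $u$ be a nonempty balanced factor of a candidate. The first and last blocks that $u$ meets are its *end blocks*, and those strictly between are its *middle blocks*. Every link with an end in a middle block lies within $u$.

We attach a *summary* to $u$. It always records the first and last letters of $u$ and whether the end blocks coincide. This tells us which blocks adjacent factors share. The empty word has a summary of its own.

Suppose that the summaries of $uv$ and $cuc'$, for an opening letter $c$ and a closing letter $c'$, can be computed from those of $u$ and $v$. Then a deterministic VPA computes the summary of its input. Its state is the summary of the longest balanced suffix read so far. On $c$, it pushes its state together with $c$ and moves to the empty summary. On $c'$, it pops the summary of some $u$ and a letter $c$, and passes from the summary of $v$ to that of $ucvc'$. Malformed input leads to a rejecting state.

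**Lemma 4.8.** *The codes of the normal structures of width at most $m$ are accepted by a deterministic VPA constructible in time $|\Sigma|^{O(1)}2^{O(m^2)}$.*

*Proof.* A finite automaton checks the division into blocks. It also checks (N4), which says that the factor occupied by an output component is not balanced. The stack serves to check that links join inputs to outputs. It remains to check (N2) and (N3).

A *diagram* is a finite set with a partial function up and a set of pairs called *demands*. It is *good* if up has no cycle and, for every demand $(x,y)$, the path of $x$ contains $y$. The diagram of $u$ has as vertices the ports of the blocks that $u$ meets. Its function up is given by ownership in those blocks and by the links within $u$. Its demands are the pairs (input, owner). A candidate satisfies (N2) and (N3) exactly when its diagram is good.

The vertices in the end blocks, at most $2m$ of them, are *named* by their positions in those blocks. The diagrams of $uv$ and $cuc'$ are obtained by gluing diagrams and single blocks along named vertices, adding a link between named vertices where needed, and forgetting some names. At an unnamed vertex up is already defined, and gluing adds no edge or demand there.

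Call $y$ a *child* of $\mathrm{up}(y)$. We reduce a diagram by repeating the following operations. Discard demands $(x,x)$, and reject if there is a cycle. Then, if some unnamed vertex $v$ has at most one child:

1. Replace each demand $(v,y)$ by $(\mathrm{up}(v),y)$.
2. If $v$ has no child and there is a demand $(x,v)$, reject.
3. If $v$ has a child $v'$, replace each demand $(x,v)$ by $(x,v')$ and set $\mathrm{up}(v')=\mathrm{up}(v)$.
4. Delete $v$.

A path from another vertex contains $v$ exactly when it contains a child of $v$. So these operations do not affect whether the diagram of the whole candidate is good.

In a reduced diagram, each of the $U$ unnamed vertices has at least two children. Thus $2U\le U+2m$, and there are at most $4m$ vertices. There are $2^{O(m^2)}$ such diagrams. We use them as summaries and test the final one directly. ∎

**Proposition 4.9.** *The sets $\mathrm{PL}_\beta(G)$, $\mathrm{PL}_{\beta\eta}(G)$, $\mathrm{PL}_\ell(G)$ and $\mathrm{Sat}(G)$ are regular. Deterministic VPAs for them can be constructed in time $2^{O(\|G\|^2)}$.*

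*Proof.* All four sets have width at most $m(G)$ and use only the words of $G$. By Lemma 4.8 we may assume that the input is a code.

For $\mathrm{PL}_\beta(G)$, a *choice* for a block with word $a$ and shape $S$ is an entry $a\mapsto A$ such that $A$ results from $S$ by replacing ports with types. The choice determines these types. The only choice for the root is $s$. The summary of $u$ lists the pairs of choices for its end blocks that extend to its middle blocks so that every link within $u$ joins equal types. Summaries are combined by trying all choices for at most four blocks. Corollary 4.4 gives the acceptance condition.

For $\mathrm{PL}_\ell(G)$, we allow only choices that put atoms at the ports. For $\mathrm{PL}_{\beta\eta}(G)$, we also exclude the pattern of Remark 4.5. It consists of two immediately nested links, and a VPA detects it by remembering the previous letter and storing it on the stack.

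For $\mathrm{Sat}(G)$, a choice is an entry whose type has the same skeleton as $S$. It assigns atoms to the ports and also reorders them within the block. By Corollaries 4.4 and 4.6, we must decide whether some choices give equal atoms to linked ports and leave the links noncrossing. The summary of $u$ lists the pairs of choices for its end blocks that extend so as to meet both requirements for the links within $u$. It also lists the links within $u$ that touch an end block, recording an end in a middle block simply as "middle".

A link outside $u$ has no end in a middle block of $u$, and the middle blocks remain an interval after reordering. So such a link cannot cross a link with both ends in the middle. Whether it crosses a listed link is determined by the list and by the choices for the end blocks. These summaries can therefore be combined as well.

In each case there are $2^{O(\|G\|^2)}$ summaries. ∎

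## 5 Strong Generative Capacity

### 5.1 From Automata to Grammars

We now prove the converse of Proposition 4.9. There are two difficulties. An automaton passes its state from one word to the next, while two types can share information only if they are linked. Moreover, a type does not know on which side the partners of its ports lie. Lemma 4.2 resolves both. A state will travel from one word to the next the long way round their common face, and one extra bit will force the links to point in the intended direction.

Fix $m$ and a VPA $\mathcal A$.

**Definition 5.1.** A *decorated block* consists of a word $a$, a shape $S$ with $k\le m$ ports, and:

- a bracket for each port;
- states $q_0,\dots,q_k$ and stack symbols $z_1,\dots,z_k$ such that $\mathcal A$ can move from $q_{j-1}$ to $q_j$ on the $j$-th letter of the block, pushing or popping $z_j$;
- *carried states* $x_0,\dots,x_k$ of $\mathcal A$, with $x_0=q_0$ and $x_k=q_k$;
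- bits $\lambda_j,\rho_j$ for $1\le j\le k$, with $\lambda_1=1$ and $\rho_k=0$. For $j<k$ we require $(\rho_j,\lambda_{j+1})=(0,1)$ if the gap after port $j$ is special, and $\rho_j=\lambda_{j+1}$ otherwise.

We think of $x_{j-1},\lambda_j$ as written on the left side of port $j$, and of $x_j,\rho_j$ as written on its right side. Let $\epsilon_j$ be $+$ for an opening input or a closing output, and $-$ otherwise. Label port $j$ with the atom

$$(\epsilon_j,z_j,x_j,x_{j-1},\lambda_j)\ \text{ if it opens},\qquad(\epsilon_j,z_j,x_{j-1},x_j,\rho_j)\ \text{ if it closes}.$$

The grammar $G_{\mathcal A}$ assigns the resulting type to $a$, for every decorated block.

Suppose in addition that the head $j$ of $S$ opens, that $x_{j-1}$ is initial, and that $\mathcal A$ can move from $x_j$ to a final state by reading $\dashv$ and popping $z_j$. Then $G_{\mathcal A}$ also assigns to $a$ the same type with its head replaced by $s$.

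For fixed $m$, this grammar is constructed in time polynomial in $|\Sigma|$ and the size of $\mathcal A$.

**Proposition 5.2.** *$\mathrm{PL}_\ell(G_{\mathcal A})$ is the set of normal structures of width at most $m$ whose codes $\mathcal A$ accepts.*

*Proof.* Take an accepting run on the code of a normal structure. It supplies the brackets, the states $q_j$ and the stack symbols. Throughout each inner face, carry the state that the run has at the special gap of that face. Write the bit 0 on the port sides to the left of that gap and 1 on those to its right. Throughout the outer face, carry the initial state and write 1.

By Lemma 4.2 this is well defined, and it decorates every block. The two ends of each link not involving the root receive the same atom. The partner of the root is the head of a shape. It has the outer face on its left, and on its right the face containing the boundary before $\dashv$. So its atom may be replaced by $s$, and Corollary 4.4 gives a long parse.

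Conversely, take a long parse in $G_{\mathcal A}$. For each word, fix a decorated block from which its type arose. Number the ports consecutively through the sentence. The atom $s$ occurs in the lexicon only at inputs, so it labels the root link and no other. The partner of the root is therefore marked as opening.

*The brackets are those of the code.* The ends of any other link are an input and an output with the same $\epsilon$. Hence one is marked as opening and the other as closing. We show by induction on $j-i$ that in a link between ports $i<j$, the opening one is $i$.

Suppose not. Equality of the atoms then gives $\rho_i=\lambda_j$. Let $(i_1,j_1),\dots,(i_t,j_t)$ be the maximal links under this one, where $t$ may be 0. By induction they are correctly marked, so $\lambda_{i_h}=\rho_{j_h}$ for each $h$. Across any gap the bit does not decrease, and across a special gap it increases. Thus

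$$\rho_i\le\lambda_{i_1}=\rho_{j_1}\le\dots\le\lambda_{i_t}=\rho_{j_t}\le\lambda_j.$$

The inequalities correspond to the gaps of the inner face of $(i,j)$. By Lemma 4.2 one of them is strict, a contradiction.

*The transitions form an accepting run.* Since the brackets are correct, matching pushes and pops use the same stack symbol. The carried states agree on the two sides of each gap that is not a boundary. They also agree along either side of each link other than the root link.

Consider the boundary between two consecutive words. By Lemma 4.2, its face contains no other boundary. In particular the face does not touch the root link, whose two faces contain the boundaries next to the root. Going round the face, we find that the carried states on the two sides of our boundary agree. These are the last state $q_k$ of one block and the first state $q_0$ of the next.

In the same way, the outer face carries the state $q_0$ of the first block to the left side of the root's partner, so this state is initial. The inner face of the root link carries the last state of the last word to the right side of that partner, so reading $\dashv$ can lead to a final state. ∎

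### 5.2 The Characterization Theorem

We regard a proof tree as a relational structure with its node labels, its two child relations and its discharge relation.

**Theorem 5.3.** *For a set $K$ of normal structures, the following are equivalent, and the translations are effective:*

1. *$K=\mathrm{PL}_\ell(G)$ for some Lambek grammar $G$;*
2. *$K$ is regular;*
3. *for some $m$ and some MSO sentence $\varphi$, $K$ is the set of normal structures of width at most $m$ that satisfy $\varphi$.*

*Proof.* Propositions 4.9 and 5.2 show that (1) and (2) are equivalent. By [AM09] and Lemma 4.8, (2) is equivalent to the version of (3) in which $\varphi$ speaks about codes. MSO sentences can be translated backward along MSO transductions [CE12]. So it suffices to define the tree in the code, and the code in the tree, for width at most $m$. Both definitions come from Remark 4.5.

A node of the tree is specified by a block and one of the fewer than $2m$ subtype occurrences of its shape. Its label, its children and the leaf it discharges are given by shapes and links.

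Conversely, each link node stands for two matching letters of the code. Starting from a word, the node of each of its ports is reached by $O(m)$ steps along child and discharge edges, taken in either direction. Hence the shape of the word and the nodes of its ports are first-order definable. The order of the letters is the left-to-right order of the words, which is MSO-definable, refined by the order within each shape. The brackets follow from the order and the matching. ∎

**Corollary 5.4.** *The languages $\mathrm{PL}_\ell(G)$ are effectively closed under union, intersection, difference, and restriction by an MSO sentence.*

For example, the island constraint "no hypothesis used inside an argument of *because* is discharged outside that argument" is expressible in MSO. It can therefore be imposed on any grammar by changing the lexicon alone, and the remaining long normal proofs and their λ-terms stay as they were.

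## 6 Deciding Inclusion and Equivalence

### 6.1 The Upper Bound

**Proposition 6.1.** *Let $\Lambda$ be any of $\mathrm{PL}$, $\mathrm{PL}_\beta$, $\mathrm{PL}_{\beta\eta}$, $\mathrm{PL}_\ell$, $\mathrm R$. Whether $\Lambda(G_1)\subseteq\Lambda(G_2)$ can be decided in time $2^{O(N^2)}$, where $N=\|G_1\|+\|G_2\|$.*

*Proof.* Lemma 3.3 reduces the case of $\mathrm{PL}$ to that of $\mathrm{PL}_\beta$. Inclusion for $\mathrm R$ is equivalent to inclusion for $\mathrm{Sat}$. Take the deterministic automata of Proposition 4.9, complete them over a common alphabet, complement the second, and test the product for emptiness. ∎

### 6.2 Stack Programs

For the lower bound we simulate a simple kind of machine. A *stack program* has Boolean registers, a stack, and a finite set of instructions. An instruction $a$ tests some registers for specified values and then assigns values to some registers. It also pops a specified symbol $Z_a$ and pushes a specified string.

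The stack initially contains a symbol $Z_0$, which is never pushed. Exactly one instruction pops $Z_0$. That instruction makes no tests and assigns all the registers. A sequence of instructions is *accepting* if all its tests and pops succeed and it ends with an empty stack and all registers 0.

Cook [Coo71] proved that every language in EXPTIME is accepted by a pushdown automaton with a polynomially bounded auxiliary work tape. Given an input, let the registers hold the state, the head positions and the work tape. Take an instruction for each transition and each position of the heads, and add a final phase that clears the stack and the registers after acceptance. This is a polynomial reduction, so the existence of an accepting sequence is EXPTIME-hard.

The stack is simulated in the classical way. If $a$ pushes $Y_1\cdots Y_t$, with $Y_1$ on top, put $X_a=(\cdots(Z_a/Y_t)\cdots)/Y_1$. These types have only right arguments, so step (E) must select the first type of the antecedent. By induction, $X_{a_1},\dots,X_{a_n}\vdash Z$ is derivable exactly when the stack operations of $a_1\cdots a_n$ lead from the stack $Z$ to the empty stack.

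The registers are represented by monotone maps. For each register take a chain $\bot<0<1<\top$, and concatenate these chains into a single chain $\{1,\dots,h\}$. On the part belonging to one register:

- a test for 1 sends 0 to $\bot$;
- a test for 0 sends 1 to $\top$;
- an assignment of $b$ sends both 0 and 1 to $b$.

All other points are fixed. Composing the tests and assignments of $a$ gives a nondecreasing map $f_a$. Let $e$ be the map that assigns 0 to every register.

Suppose the stack operations of $a_1\cdots a_n$ lead from $Z_0$ to the empty stack. Then $a_1$ assigns all the registers. From then on, the image of the points 0 and 1 follows the value of the register until a test fails, after which it stays at $\bot$ or $\top$. Hence the sequence is accepting if and only if

$$f_{a_n}\circ\dots\circ f_{a_1}=e.\tag{2}$$

### 6.3 Rigid Grammars that Compose Monotone Maps

Take new atoms $\mathsf l$ and $\mathsf r$. For a type $X$ and $d,d'\in\{\mathsf l,\mathsf r\}$, define

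$$D_{\mathsf r}(X)=\mathsf r/X,\qquad D_{\mathsf l}(X)=X\backslash\mathsf l,\qquad[d,d']X=D_d(D_{d'}(X)).$$

In the sequents below, every antecedent type with head $d$ has the form $D_d(Y)$. So when the goal is $\mathsf r$, step (E) must select the first type, and when the goal is $\mathsf l$ it must select the last. For nonempty $\Gamma$, each of the sequents

$$[\mathsf r,d']X,\ \Gamma\vdash\mathsf r\qquad\text{and}\qquad\Gamma,\ [\mathsf l,d']X\vdash\mathsf l$$

then reduces, by forced steps, to $\Gamma,X\vdash\mathsf r$ if $d'=\mathsf r$, and to $X,\Gamma\vdash\mathsf l$ if $d'=\mathsf l$.

These steps preserve the cyclic order of the antecedent. We may picture its types as cells on a ring, with a token between the last and the first, moving in the direction named by the goal. A cell $[d,d']X$ requires the token to arrive moving in direction $d$. It sends the token off in direction $d'$ and becomes $X$. If the token arrives moving the other way, the sequent is not derivable.

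Call a leftward move a *call* and a rightward move a *return*. Put

$$w_0=[\mathsf l,\mathsf r],\qquad w_c=[\mathsf l,\mathsf l]\,[\mathsf r,\mathsf l]^{c-1}\,[\mathsf r,\mathsf r]\quad(c\ge1).$$

A cell $w_cX$ receives a call from its right, calls its left neighbour $c$ times, returns, and becomes $X$. Write $c_t=|e^{-1}(t)|$ and

$$H=[\mathsf l,\mathsf r]^{c_1}\,[\mathsf r,\mathsf l]\,[\mathsf l,\mathsf r]^{c_2}\,[\mathsf r,\mathsf l]\cdots[\mathsf r,\mathsf l]\,[\mathsf l,\mathsf r]^{c_h}\,D_{\mathsf r}(Z_0).$$

Let $G$ be the rigid grammar with the following entries, where $a$ ranges over the instructions:

$$\#\mapsto s/D_{\mathsf l}(H),\qquad a\mapsto A_a=w_{|f_a^{-1}(1)|}\cdots w_{|f_a^{-1}(h)|}\,X_a.$$

Its size is polynomial in that of the program.

**Lemma 6.2.** *For $n\ge1$, the sequent $H,A_{a_1},\dots,A_{a_n}\vdash\mathsf l$ is derivable if and only if (2) holds and $X_{a_1},\dots,X_{a_n}\vdash Z_0$ is derivable.*

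*Proof.* On the ring, the cell $H$ lies to the right of the cell of $a_n$ and to the left of the cell of $a_1$. The first move is a call from $H$ to $a_n$.

Imagine that $H$ makes $h$ successive calls and returns at once every call it receives. Then each other cell receives $h$ calls and makes $h$ calls. Since $f_a$ is nondecreasing, the cell of $a$ makes its $t$-th call while it serves the $f_a(t)$-th call it receives. Let $F=f_{a_n}\circ\dots\circ f_{a_1}$. It follows that $H$ receives exactly $|F^{-1}(t)|$ calls between making its own $t$-th call and the return of that call.

The type $H$ prescribes this very behaviour, except that it expects exactly $c_t$ calls in that period. At the first discrepancy the token arrives in the wrong direction, and the derivation fails. There is no discrepancy exactly when $|F^{-1}(t)|=|e^{-1}(t)|$ for all $t$. As both maps are nondecreasing, this means $F=e$.

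In that case the last return leads to $\mathsf r/Z_0,X_{a_1},\dots,X_{a_n}\vdash\mathsf r$, which reduces to $X_{a_1},\dots,X_{a_n}\vdash Z_0$. ∎

**Proposition 6.3.** *$\mathrm L(G)=\{\#w\mid w\text{ is an accepting sequence}\}$.*

*Proof.* The only output port labelled $s$ is the root, so a sentence contains exactly one $\#$. Step (E) must select its type, which must come first and be followed by at least one word. Step (I) then gives the sequent of Lemma 6.2, and Section 6.2 completes the proof. ∎

**Theorem 6.4.** *For each $\Lambda$ among $\mathrm{PL}$, $\mathrm{PL}_\beta$, $\mathrm{PL}_{\beta\eta}$, $\mathrm{PL}_\ell$ and $\mathrm R$, the problems $\Lambda(G_1)\subseteq\Lambda(G_2)$ and $\Lambda(G_1)=\Lambda(G_2)$ are EXPTIME-complete. So is the problem $\mathrm L(G)=\emptyset$. All of them remain EXPTIME-complete for rigid grammars.*

*Proof.* The language $\mathrm L(G)$ is empty exactly when $\Lambda(G)$ is, so emptiness is a comparison with the empty grammar. Proposition 6.1 gives the upper bounds. Proposition 6.3 gives the lower bounds, since EXPTIME is closed under complement. ∎

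## 7 Learning Lambek Grammars from Structures and Meanings

A learner *identifies* a class of grammars from $\Lambda$ if, for every $G$ in the class and every infinite sequence enumerating $\Lambda(G)$, its conjectures converge to a grammar $G'$ with $\Lambda(G')=\Lambda(G)$. It is *consistent* if each conjecture generates the examples seen so far. It is *conservative* if it abandons a conjecture only when an example refutes it.

### 7.1 k-Valued Grammars

We begin with the application that Bonato anticipated for the inclusion problem.

**Corollary 7.1.** *Let $\Lambda$ be $\mathrm{PL}$, $\mathrm{PL}_\ell$ or $\mathrm R$. The $k$-valued grammars over $\Sigma$ are identified from $\Lambda$ by a computable, consistent, conservative learner whose conjectures are $k$-valued.*

*Proof.* All grammars in this proof are $k$-valued. Suppose $\Lambda(G')\subseteq\Lambda(G)$. An entry of $G'$ that occurs in a parse occurs in a long parse, so its type has at most $m(G)$ ports. Up to unused entries and renaming of atoms, $G'$ therefore belongs to a finite list computable from $G$.

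Call $G$ *minimal* for a finite sample $D$ if $D\subseteq\Lambda(G)$ and no $G'$ satisfies $D\subseteq\Lambda(G')\subsetneq\Lambda(G)$. By Proposition 6.1 this is decidable. Every sample from the target has a minimal grammar. At the first example, and whenever its conjecture is refuted, the learner outputs the first minimal grammar in a fixed enumeration.

Let $G$ be the first grammar with the target language. Eventually the sample refutes the finitely many smaller languages. It also refutes every earlier grammar whose language does not contain the target. From then on, the first minimal grammar is $G$. If the learner changes its conjecture again, it outputs $G$ and keeps it. Otherwise its conjecture contains the target and was minimal for a subset of the target, so it is correct. ∎

### 7.2 Separated Grammars

Call a grammar *separated* if different types of the same word have different skeletons. Rigid grammars are separated. A separated grammar may give a word any number of types, provided that its uses differ in their semantic combinatorics. Like Sakakibara's reversible grammars [Sak92], these grammars lose no string languages.

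**Proposition 7.2.** *Every context-free language without the empty word is generated by a separated grammar.*

*Proof.* Take a grammar in Greibach normal form whose start symbol $s$ occurs on no right-hand side. Give its nonterminals $p$ distinct natural numbers $j_p$, with $j_s=0$. Let $\hat p$ be $p$ divided $j_p$ times on the right by a new atom $z$. For each rule $p\to a\,q_1\cdots q_t$, take the entry $a\mapsto(\cdots(\hat p/\hat q_t)\cdots)/\hat q_1$. The skeleton determines $p$ by its number of atomic arguments, and the $q_i$ by its other arguments. So the grammar is separated.

For a sequence $\Gamma$ of lexical types, $\Gamma\vdash\hat p$ reduces to $\Gamma,z,\dots,z\vdash p$. Step (E) must select the first type. Since no other type has head $z$, each argument $z$ of the selected type takes exactly one of the added copies. The rest of $\Gamma$ splits into derivations of $\hat q_1,\dots,\hat q_t$. By induction, the strings of type $\hat p$ are those derived from $p$. ∎

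### 7.3 The SLG Algorithm

A reading does not tell the learner the directions of the slashes, and there are exponentially many possibilities. The admissible directions, however, are the solutions of a linear system. Counting crossings modulo 2 goes back to planarity theory [Tut70], and learning by keeping the span of the examples is a standard method (see [HSW92]).

To each arrow $v$ of a skeleton associate an unknown $\theta_v\in\mathbb F_2$. It equals 1 when the ports of the result of $v$ precede those of its argument. This is the bit "$v$ becomes $/$", complemented once for each argument subtype that contains $v$. So choosing the $\theta_v$ is the same as choosing the slashes.

For two ports $x,y$ in different blocks, the truth value $[x<y]$ is a constant. For two ports in the same block it is $\theta_v$ or $1+\theta_v$, where $v$ is the main arrow of the smallest subtype containing both. Two links $\{x,y\}$ and $\{x',y'\}$ cross when exactly one of $x',y'$ lies between $x$ and $y$. Hence they do not cross if and only if

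$$[x<x']+[y<x']+[x<y']+[y<y']=0\quad\text{in }\mathbb F_2.\tag{3}$$

**SLG Algorithm** (Separated Lambek Grammar).

- **Input:** a finite set of readings.
- **Output:** a family of separated grammars $G_\theta$, described by a linear system.

**Step 1.** Compute the skeletons and the linking of each reading. Let $E$ be the set of pairs (word, skeleton) that occur. All occurrences of a pair share the same unknowns.

**Step 2.** On the ports of the members of $E$, together with the root, compute the equivalence $\sim$ generated by the links.

**Step 3.** Collect equation (3) for every two links of each reading, and keep a basis of these equations.

**Step 4.** For a solution $\theta$, let $G_\theta$ have one entry for each member of $E$. Its slashes are given by $\theta$, and its atoms are the classes of $\sim$. The class of the root is $s$.

**Example 7.3.** For the reading (*John likes Mary*, $x_2x_3x_1$), Steps 1 and 2 give *John* the type $q$, *Mary* the type $p$, and *likes* the type $p\to(q\to s)$. Let $v$ be the outer arrow and $w$ the inner one. The links labelled $p$ and $s$ give $\theta_v=1$. Those labelled $q$ and $s$ give $\theta_w=0$. So *likes* receives $(q\backslash s)/p$.

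### 7.4 Properties of SLG

The *state* of the algorithm consists of $E$, the equivalence $\sim$ and the basis. It *covers* a reading if the pairs of that reading lie in $E$, its links join equivalent ports, and its equations are linear combinations of the basis. Testing this, and updating the state with a further reading, take polynomial time.

**Lemma 7.4.** *Suppose the readings are drawn one at a time from $\mathrm R(G)$, where $G$ is separated. Then:*

1. *every covered reading belongs to $\mathrm R(G_\theta)$, for every solution $\theta$;*
2. *the slashes of $G$ give a solution $\theta^*$, and $\mathrm R(G_{\theta^*})\subseteq\mathrm R(G)$;*
3. *at most $2\|G\|$ readings are uncovered when they arrive.*

*Proof.* Part (1) follows from (3) and Corollaries 4.4 and 4.6.

Since $G$ is separated, each member of $E$ determines one entry of $G$, and that entry is used at all its occurrences. Hence the slashes of these entries satisfy the equations, and their atoms are constant on the classes of $\sim$. So $G_{\theta^*}$ maps into $G$ by a substitution of atoms for atoms that fixes $s$. This proves (2).

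Let $G$ have $g$ entries, and therefore $\|G\|-g$ arrows. An uncovered reading adds a member to $E$, merges two classes, or raises the rank of a solvable system. These events occur at most $g$, $\|G\|$ and $\|G\|-g$ times respectively. This proves (3). ∎

**Theorem 7.5.** *Let the target $G$ be a separated grammar, presented by positive examples from $\mathrm R(G)$. No bound on its size or on its lexical ambiguity is given.*

1. *The set of covered readings is always contained in $\mathrm R(G)$. It changes at most $2\|G\|$ times and eventually equals $\mathrm R(G)$.*
2. *A consistent learner identifies the separated grammars from $\mathrm R$, conjecturing only separated grammars. At most $2\|G\|$ examples refute its current conjecture.*

*In both cases the time spent on an example is polynomial in $\|G\|$ and the size of that example.*

*Proof.* A processed reading is covered and stays covered, so (1) follows from Lemma 7.4.

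For (2), whenever the state changes, the learner solves the system and conjectures some $G_\theta$. It also starts afresh a search for a solution whose language is minimal under inclusion. This search terminates, by Proposition 6.1. The learner performs one step of it for each later example, and adopts its result when it finishes.

Consistency and the bound on refutations follow from Lemma 7.4. Once the state is stable, every $\mathrm R(G_\theta)$ contains $\mathrm R(G)$, and $\mathrm R(G_{\theta^*})$ equals it. So the minimal solution is correct. ∎

The search in (2) may take exponentially many steps in total. Spreading it over the examples is the delaying device discussed by Pitt [Pit89]. It serves only to select the final lexicon, and neither (1) nor the bound on refutations depends on it.

### 7.5 Learning Arbitrary Grammars from Queries

We finally drop separation and allow a teacher in the sense of Angluin [Ang87]. The teacher says whether a given reading lies in $\mathrm R(G)$. Given a grammar $G'$, the teacher either confirms that $\mathrm R(G')=\mathrm R(G)$ or returns a reading in the symmetric difference.

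View a balanced word as a binary tree. The empty word is a leaf, and $ucvc'$ is a node labelled $(c,c')$ with subtrees $u$ and $v$. Under this encoding, VPA languages are regular tree languages [AM09]. Let $\iota(G)$ be the number of states of the minimal deterministic bottom-up tree automaton for the codes of $\mathrm{Sat}(G)$. It is finite by Proposition 4.9, and depends only on $\mathrm R(G)$.

We use the following result [Sak90, DH07]. A regular language of binary trees can be learned from membership and equivalence queries, with deterministic tree automata as hypotheses. The time is polynomial in the sizes of the alphabet, the minimal automaton and the largest counterexample.

**Theorem 7.6.** *For each $m$ there is an algorithm that, given a teacher for any Lambek grammar $G$ of width at most $m$, outputs a Lambek grammar $G'$ with $\mathrm R(G')=\mathrm R(G)$. It runs in time polynomial in $|\Sigma|$, $\iota(G)$ and the size of the largest counterexample.*

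*Proof.* Give every occurrence of a word its own unknowns $\theta_v$, listed word by word and in a fixed order within each skeleton. Among the normal structures with a given reading, call *canonical* the one whose vector $\theta$ is lexicographically least. By (3), it can be computed from the reading by Gaussian elimination.

For width at most $m$, being canonical is an MSO property of codes. Indeed, another vector can be quantified by $m$ set variables, and crossing in the new order is then first-order, as is lexicographic comparison. The property ignores which words occur. So it is recognized by a VPA $\mathcal C$ whose states and stack symbols depend only on $m$.

Run the tree learner with the codes of $\mathrm{Sat}(G)$ as its target. To answer a membership query, check that the tree represents a code, and if so ask the teacher about its reading.

When the tree learner proposes an automaton, use its states as summaries, as in Section 4.3, to obtain a VPA $\mathcal A$ of polynomial size. Submit the grammar $G'=G_{\mathcal A\times\mathcal C}$ to the teacher, and stop if it is accepted.

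By Proposition 5.2, a reading of width at most $m$ lies in $\mathrm R(G')$ exactly when $\mathcal A$ accepts the code of its canonical structure. It lies in $\mathrm R(G)$ exactly when that structure lies in $\mathrm{Sat}(G)$. So the canonical code of the teacher's counterexample is a counterexample for the tree learner. The tree learner thus receives only correct answers, and its time bound applies. ∎

One should not expect to replace $\iota(G)$ by $\|G\|$. Grammars with entries $a\mapsto p/q$ and $a\mapsto p$ are nondeterministic finite automata, and their readings carry no more information than their strings. Under standard cryptographic assumptions, such automata are not learnable from queries in polynomial time [AK95].

## 8 Conclusion and Further Research

The long normal proofs of a Lambek grammar form a regular language of nested words, and every regular set of normal proofs arises in this way. This gives Lambek grammars the tools that tree automata give to context-free grammars: a logical characterization, closure properties, a decision procedure for strong equivalence, and learning from queries. The decision procedure needs exponential time already for rigid grammars. Learning rigid and separated grammars from meanings is nevertheless efficient, because word order enters only through linear equations.

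Three questions remain. Our proofs concern the product-free calculus, and the characterization should be examined in the presence of the product. We do not know whether the minimal solution in Theorem 7.5 can be found in polynomial time. Finally, a reading tells the learner which word contributes which part of the meaning. A more realistic learner would receive only the resulting logical formula, and would have to discover the meanings of the words along with their types.
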